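# Short Proofs of When an Evaluated Agent Reveals a Threshold Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who knows of a metric that predicts their cost may not want a price-setting principal to use it. Wang, Jordan, Ligett and McAfee (2024) prove two main theorems about metrics that report whether the cost lies below a threshold. We give short, elementary proofs of both, each with one assumption fewer.

Let the cost have a differentiable distribution function $F$ with density $f$, and let $p^*$ be the price under concealment. Suppose $F/f$ is strictly increasing, the largest cost $\bar C$ is finite with $f(\bar C)>0$, and the task's value lies in $(\bar C,\bar C+1/f(\bar C))$. Then the agent gains by revealing any threshold in $[p^*,\bar C)$. Suppose instead that $F$ is concave above $p^*$, has elasticity at least one at $p^*$, and has $f(0)>0$. Then the agent loses by revealing any threshold in $(0,p^*/2)$. The original conclusion of a negative derivative at threshold zero follows under the smoothness that the original proof uses. Without that smoothness, the derivative need not exist.

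## 1 Introduction

*"What you lose on the swings, you gain on the roundabouts." (Proverb)*

Workers often know better than their evaluators which measurements would show that a task is hard. Pointing out such a measurement can raise the pay for hard tasks, but it can also lower the pay for easy ones. Wang et al. (2024) study this trade-off in an agency game. Their two main results, Theorems 1 and 2, concern the metric that records whether the agent's cost is at most $t$. Under conditions recalled in Section 4, the agent reveals this metric when $t$ is high and conceals it when $t$ is low.

The original proofs, which are the only earlier ones we know, follow the principal's prices in detail. For high thresholds, an auxiliary theorem computes the conditional distributions and solves both pricing problems on a window of task values. That window is then shown to cover the given value when $t$ is large. For low thresholds, the conditional utilities are differentiated in $t$ and the optimal price is differentiated implicitly. The resulting expression is signed using the derivative of $F/f$.

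We ask only *which cost types can gain, and by how much*. At a high threshold, no type loses and some gain. At a low threshold, the principal replaces at most half of the types that the metric splits off. This follows by subtracting two first-order conditions, and it caps the total gain at about half of the loss.

**The contributions are the following.**

1. We prove the revelation theorem without the concavity assumption and without finding the price offered to high-cost types.
2. We prove the concealment theorem without the hazard rate assumption, through an explicit inequality that holds on a whole interval of thresholds.
3. As a supplement, we verify in one exact example the observation of Wang et al. that garbling a metric can benefit both parties.

The proofs are in the appendices and use no outside result beyond one-variable calculus.

## 2 Related Work

*Agency games and metrics.* The model, the assumptions and the two theorems are due to Wang et al. (2024). Their proof of the revelation theorem already observes that a high threshold leaves the low-cost price unchanged, and the cutoff $p^*$ is implicit in their auxiliary Theorem 3. We obtain that observation by a pointwise comparison of profits and show that almost nothing else is needed.

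*Price discrimination and disclosure.* As Wang et al. note, their game is third-degree price discrimination with buyer and seller exchanged. Bergemann, Brooks and Morris (2015) describe the payoffs attainable by arbitrary segmentations. Ali, Lewis and Vasserman (2023) construct an interval segmentation that preserves the price for consumers already served and gives discounts to the rest. Our proof for high thresholds rests on the same mechanism.

*Surplus bounds and pass-through.* Bounding a surplus change by a price change times a quantity is standard; see Varian (1985). Cowan (2012) gives conditions that sign the effect of discrimination on consumer surplus, and Thereze and Vaidya (2026) bound that effect using optimality of observed prices. Our factor of one half is a finite-change version of the familiar fact that monopoly pass-through is at most one half under concave demand. Weyl and Fabinger (2013) discuss pass-through and its use in analyzing price discrimination. What we add is the combination of these familiar ideas into a direct proof of the concealment theorem.

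## 3 Agency Game with a Threshold Metric

A principal values a task at $b>0$. The agent's cost $C\ge0$ has distribution function $F$ and density $f$. Let $\bar C\le\infty$ be the top of its support. As in Wang et al., $F$ is differentiable on $[0,\bar C]$ with $F'=f$, where derivatives at endpoints are one-sided. An agent of cost $c$ who is offered price $r$ accepts when $c\le r$, and so earns $(r-c)_+$.

The metric $X^t$ equals $1$ on the *low segment* $\{C\le t\}$ and $0$ on the *high segment* $\{C>t\}$. Before learning $C$, the agent decides whether the principal may condition prices on $X^t$. Both parties are risk neutral.

### 3.1 Optimal Contracts

*Concealed metric.* The principal offers a price $p^*$ that maximizes
$$\Pi(r)=(b-r)F(r).$$

*Revealed metric.* The principal offers one price to each segment. We leave the segments unnormalized, so the low and high prices respectively maximize
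$$\Pi_1(r)=(b-r)\,F(\min\{r,t\}),\qquad \Pi_0(r)=(b-r)\,\big(F(r)-F(t)\big)_+ .$$

We take all prices in $[0,\min\{b,\bar C\}]$. This loses nothing: a higher price can be optimal only if it is almost surely rejected, and then lowering it to this range changes no payoff.

Let $\Delta(t)$ be the agent's expected utility when $X^t$ is revealed, minus that when it is concealed. The metric is uninformative for $t=0$ and for $t\ge\bar C$, so $\Delta(t)=0$ there.

## 4 Effects of Revelation on the Agent

Apart from differentiability of $F$, Wang et al. use three assumptions. We keep their numbering.

**Assumption 1** (Concavity). $F$ is concave on $[p^*,\infty)$.

**Assumption 2** (Monotone reverse hazard rate). $F/f$ is strictly increasing on $(0,\bar C]$.

**Assumption 3** (Elasticity). $p^*f(p^*)\ge F(p^*)$.

### 4.1 High Thresholds

**Theorem 1** (Revelation). *Suppose Assumption 2 holds, $\bar C<\infty$, $f(\bar C)>0$, and $\bar C<b<\bar C+1/f(\bar C)$. Then $p^*<\bar C$, and $\Delta(t)>0$ for every $t\in[p^*,\bar C)$.*

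A threshold above $p^*$ splits off only types that were not working. The price for the other types stays where it was, and the excluded types receive a new offer that some of them accept.

The original Theorem 1 also imposes Assumption 1, and concludes that the agent reveals all sufficiently high thresholds (necessarily below $\bar C$). Our statement also covers the window in the original Theorem 3,
$$\bar C+\frac{1-F(t)}{f(\bar C)}<b<t+\frac{F(t)}{f(t)}.$$
Indeed, for $t<\bar C$ these inequalities and Assumption 2 give $\bar C<b<\bar C+1/f(\bar C)$ and $t>p^*$.

### 4.2 Low Thresholds

**Theorem 2** (Concealment). *Suppose Assumptions 1 and 3 hold and $f(0)>0$. Then for every $t\in(0,p^*)$ and any optimal segment prices,*
$$\Delta(t)\le -F(t)\Big(\frac{p^*}{2}-t\Big).\tag{1}$$
*In particular, $\Delta(t)<0$ for $0<t<p^*/2$, and*
$$\limsup_{t\downarrow0}\frac{\Delta(t)}{t}\le-\frac{p^*f(0)}{2}<0.\tag{2}$$

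The reason is that the low segment loses at least $(p^*-t)F(t)$, while the high segment gains at most $p^*F(t)/2$.

The original Theorem 2 assumes all three assumptions and $f(0)>0$, and concludes that $\Delta'(0)<0$. Inequality (2) gives this whenever the derivative exists. The original proof computes with $f'(p^*)$, and the next lemma confirms that this much smoothness suffices for existence. The lemma plays no part in determining the sign.

**Lemma 1** (Existence of the derivative). *In the setting of Theorem 2, suppose that $f'(p^*)$ exists or that $p^*=\bar C$. Then $\Delta'(0)$ exists, and hence $\Delta'(0)\le-p^*f(0)/2<0$.*

Some such smoothness is unavoidable. Appendix A.3 gives a distribution that satisfies Assumptions 1–3 and $f(0)>0$, but for which $\Delta'(0)$ does not exist.

The constant in (2) is sharp. For uniform costs on $[0,1]$, $b\le1$ and $0<t<p^*=b/2$, the segment prices are $t$ and $p^*+t/2$. This gives $\Delta(t)=5t^2/8-p^*t/2$.

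## 5 Revelation with Garbling

Wang et al. also let the agent reveal a garbled version $Y$ of a binary metric $X$. It equals $X$ with probability $\varepsilon$, and is otherwise an independent draw from the distribution of $X$. They show numerically that garbling can beat both revelation and concealment, whichever of those two the agent prefers. The following instance can be checked by hand. We do not revisit their general sufficient conditions for garbling.

Write $V_{\rm con}$, $V_{\rm rev}$ and $V_{\rm garb}$ for the agent's utilities in the three settings.

**Proposition 1** (Both orderings occur). *Let $C$ be uniform on $[0,1]$, $X=X^{3/4}$ and $\varepsilon=1/2$. If $b=3/2$, then $V_{\rm garb}>V_{\rm rev}>V_{\rm con}$. If $b=8/5$, then $V_{\rm garb}>V_{\rm con}>V_{\rm rev}$. In both cases the principal strictly prefers garbling to concealment.*

## 6 Conclusions and Future Work

Both threshold theorems follow from comparing gains and losses type by type. The comparison also separates the roles of the assumptions. The hazard rate condition serves only to make the concealed price unique in Theorem 1. Concavity and elasticity serve only to bound the high segment's gain in Theorem 2. When the hypotheses of both theorems hold, they settle the sign of $\Delta$ outside $[p^*/2,p^*)$. It would be interesting to know when the sign changes exactly once in that interval.

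## A Proofs from Section 4

Write $p=p^*$, and let $q$ be the price offered to the high segment.

### A.1 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We have $\Pi(0)=0<\Pi(\bar C)$ and $\Pi'(\bar C)=(b-\bar C)f(\bar C)-1<0$. So every maximizer of $\Pi$ lies in $(0,\bar C)$ and solves $r+F(r)/f(r)=b$. By Assumption 2, $p$ is the only one.

Let $p\le t<\bar C$. Since $\Pi_1\le\Pi$ with equality at $p$, the low segment is still offered $p$, and its utility is unchanged. The high segment earned nothing under concealment. Now $\Pi_0(q)\ge\Pi_0(\bar C)>0$, so the types in $(t,q)$ have positive probability, and each earns a positive amount. Hence $\Delta(t)>0$. ∎

**Proof of Theorem 2.** Since $f(0)>0$, $F$ is positive on $(0,\infty)$, and so $0<p<b$. Fix $t\in(0,p)$. The low segment is offered at most $t$, so each of its types loses at least $p-t$. For (1), it therefore suffices to show that the high segment gains at most $pF(t)/2$ in total.

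This is clear if $q\le p$, so let $q>p$. Put
$$s=\frac{F(q)-F(p)}{q-p}.$$
Concavity gives $f(q)\le s\le f(p)$. The price $p$ is an interior maximizer of $\Pi$, and lowering $q$ cannot increase $\Pi_0$. Thus
$$F(p)=(b-p)f(p)\ge(b-p)s,\tag{3}$$
$$F(q)-F(t)\le(b-q)f(q)\le(b-q)s.\tag{4}$$
Subtracting (3) from (4) gives $s(q-p)-F(t)\le-s(q-p)$, that is,
$$F(q)-F(p)=s(q-p)\le\tfrac12F(t).\tag{5}$$
By Assumption 3 and the equality in (3), $b-q<b-p\le p$. Only types in $(t,q)$ can gain, and each gains at most $q-p$. By (4) and (5), their total gain is at most
$$(q-p)\big(F(q)-F(t)\big)\le s(q-p)(b-q)\le\tfrac12F(t)\,p .$$
This proves (1). Dividing by $t$ and using $F(t)/t\to f(0)$ gives (2). ∎

### A.2 Proof of Lemma 1

Let $0<t<p$. The function $\Pi_0$ vanishes on $[0,t]$. For $t\le r<p$ we have $\Pi_0(r)=\Pi(r)-(b-r)F(t)<\Pi_0(p)$. Hence $q\ge p$.

Types in $[0,t]$ lose between $p-t$ and $p$. Types in $(t,p]$ gain exactly $q-p$. Types in $(p,q]$ gain between $0$ and $q-p$, and have probability at most $F(t)/2$ by (5). So, as $t\downarrow0$,
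$$\Delta(t)=(q-p)\big(F(p)+o(1)\big)-F(t)\big(p+o(1)\big).\tag{6}$$

If $p=\bar C$, then $q=p$ and $\Delta'(0)=-pf(0)$.

Otherwise $\Pi'(p)=0$, so $f(p)>0$, and (5) forces $q\to p$. For small $t$ the price $q$ is then interior, and its first-order condition reads
$$F(t)=-\Pi'(q).\tag{7}$$
Now use the existence of $f'(p)$, which is nonpositive by concavity. The number $\kappa=-\Pi''(p)=2f(p)-(b-p)f'(p)$ is positive, and (7) gives $F(t)=(q-p)(\kappa+o(1))$. By (6), $\Delta(t)/t$ converges to $f(0)\big(F(p)/\kappa-p\big)$. ∎

### A.3 Example Where the Derivative Does Not Exist

Let $b=\bar C=1$ and $h(x)=x(2+\sin\log x)/2$. On $(0,\frac12]$, the function $h$ is increasing and takes values in $(0,\frac34]$. With $k$ a normalizing constant, set
$$f(c)=k\ \text{ on }[0,\tfrac12],\qquad f(c)=k\big(1-h(c-\tfrac12)\big)\ \text{ on }(\tfrac12,1].$$
This density is continuous, positive and nonincreasing, so Assumptions 1 and 2 hold. The derivative $\Pi'$ is continuous and strictly decreasing, and vanishes at $p=\frac12$. Assumption 3 holds with equality.

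Equations (6) and (7) did not use $f'(p)$. Writing $q=\frac12+x$, equation (7) becomes
$$t=x\big(\tfrac52+\tfrac14\sin\log x\big)+O(x^2).$$
As $t\downarrow0$, $x$ decreases continuously to $0$, so $x/t$ is bounded and has no limit. By (6), $\Delta(t)/t$ has no limit either.

## B Proof from Section 5

**Proof of Proposition 1.** Under concealment the price is $b/2$, so $V_{\rm con}=b^2/8$.

Each segment of $X$ or $Y$ has a constant unnormalized density $u$ on $[0,\frac34]$ and $w$ on $(\frac34,1]$. The derivative of its profit is $u(b-2r)\ge0$ for $r<\frac34$, and $w(b-2r+\frac34)-\frac34u$ for $r>\frac34$. In the latter range, $\frac14\le b-2r+\frac34\le1$ for both values of $b$. These bounds determine the signs, and hence the unique optimal prices:

| Segment | $(u,w)$ | Derivative above $3/4$ | Price | Contribution to agent's utility |
|---|---|---|---|---|
| $X=1$ | $(1,0)$ | negative | $3/4$ | $72/256$ |
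| $X=0$ | $(0,1)$ | positive | $1$ | $8/256$ |
| $Y=1$ | $(7/8,3/8)$ | negative | $3/4$ | $63/256$ |
| $Y=0$ | $(1/8,5/8)$ | positive | $1$ | $20/256$ |

The last column is $9u/32$ at price $\frac34$ and $(15u+w)/32$ at price $1$.

Thus $V_{\rm rev}=80/256$ and $V_{\rm garb}=83/256$. Meanwhile $V_{\rm con}$ is $72/256$ for $b=\frac32$ and $81.92/256$ for $b=\frac85$, which gives both orderings. Finally, offering $b/2$ to both segments of $Y$ earns the concealed profit and is not optimal. So the principal strictly gains from garbling. ∎
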